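\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ot}{\widetilde{O}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\proj}[1]{|#1\rangle\langle #1|}
\newcommand{\bracket}[3]{\langle #1|#2|#3\rangle}
\DeclareMathOperator{\re}{Re}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcounter{alg}
\newcommand{\algbox}[3]{\begin{center}\refstepcounter{alg}\label{#1}
\fbox{\begin{minipage}{0.95\textwidth}#3\end{minipage}}\\[4pt]
Algorithm \thealg: #2\end{center}}

\title{Near-linear-time quantum approximation of the\\ ferromagnetic Ising partition function}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

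\begin{abstract}
The best known quantum algorithms for the Ising partition function accelerate a Markov chain, and their cost grows with its relaxation time. We give an algorithm which uses no Markov chain. For any graph with $n$ vertices and $m$ edges, any ferromagnetic couplings, and any external fields of one sign (including zero field), it achieves relative error $\epsilon$ in time $\Ot((n+m)/\epsilon)$ on a quantum computer with quantum random access memory. The bound does not depend on the temperature, and for constant $\epsilon$ it is optimal up to logarithmic factors. On bounded-degree graphs at zero field, it is a cubic improvement in $n$ over the best classical bound we know that covers all temperatures. The algorithm is based on an explicit quantum walk whose return amplitudes are the power sums of the reciprocal Lee--Yang zeros. The same walk handles complex fugacities of modulus at most $1-\delta$ in time polynomial in $n$, $1/\epsilon$ and $1/\delta$. A related walk approximately counts the matchings of any graph using $\Ot(n^{3/2}/\epsilon)$ adjacency matrix queries, which is again near-optimal for constant $\epsilon$.
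\end{abstract}

\section{Introduction}

Approximating partition functions is one of the main uses of Monte Carlo methods, and the ferromagnetic Ising model is the standard example. Let $G=(V,E)$ be a simple graph with $n$ vertices, $m$ edges and maximum degree $\Delta$. Given edge parameters $q_e\in[0,1]$ and fugacities $z_v$, define
\begin{equation}\label{eq:Z}
Z=\sum_{\sigma\in\{+,-\}^V}\ \prod_{uv\in E:\,\sigma_u\ne\sigma_v}q_{uv}\prod_{v:\,\sigma_v=-}z_v .
\end{equation}
With $q_e=e^{-2J_e}$ and $z_v=e^{-2h_v}$, this is the partition function of the model with couplings $J_e\ge0$ and fields $h_v$, divided by the known factor $\exp(\sum_eJ_e+\sum_vh_v)$. The inverse temperature is absorbed into $J$ and $h$. Up to a global spin flip, fields of one sign correspond to $z_v\in[0,1]$, and zero field is $z_v=1$. In this setting, Jerrum and Sinclair~\cite{js93} showed that $Z$ can be approximated to relative error $\epsilon$ in randomised polynomial time.

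Montanaro~\cite{montanaro15} gave a general way to speed up such algorithms, by combining quantum mean estimation with quantum walks. For the Ising model on bounded-degree graphs at high temperature, his algorithm takes $\Ot(n^{3/2}/\epsilon+n^2)$ steps.\footnote{$\Ot$ hides factors polylogarithmic in the size of the graph and in the other parameters of the bound.} This has since been improved to $\Ot(n^{5/4}/\epsilon)$~\cite{ch23}. These algorithms pay at least the square root of the relaxation time of an underlying Markov chain, so their bounds deteriorate outside the high-temperature regime. Their gain over the classical algorithm being accelerated is at most quadratic.

Here we show that $Z$ can be approximated to relative error $\epsilon$ using
\[ \Ot\big((n+m)/\epsilon\big) \]
steps of a quantum walk, \emph{on every graph, at every temperature, and for all fields of one sign}. For constant $\epsilon$, this is within logarithmic factors of the cost of reading the input. On bounded-degree graphs at zero field, the best classical bound we know that holds at every fixed temperature is $\Ot(n^3/\epsilon^2)$, while ours is $\Ot(n/\epsilon)$. The improvement in $n$ is therefore cubic. This compares two proved upper bounds: we do not prove a classical lower bound.

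Each step of our walk reads and writes $O(1)$ memory locations in superposition, as does a step of the quantised Glauber dynamics. It takes polylogarithmic time given quantum random access memory, and our time bounds refer to that model. Without such memory, the algorithm uses $\Ot((n+m)^2/\epsilon)$ elementary gates.

\subsection{Prior work}

\emph{Classical algorithms.} With fields bounded away from zero, the ferromagnetic Ising model can be sampled in near-linear time at any fixed temperature~\cite{cz23}. Zero field is harder. The bound obtained from~\cite{js93} is $\Ot(n^4m^3)$ per sample (see the comparison in~\cite{cz23}), and Feng, Guo and Zhang~\cite{fgz26} recently gave an $\Ot(n^2)$-time sampler. Simulated annealing uses $\Ot(n/\epsilon^2)$ samples~\cite{svv09}, which gives the figure $\Ot(n^3/\epsilon^2)$ above. Subquadratic counting algorithms are known for spin systems with sufficiently weak interactions~\cite{cclz26}. For matchings, Miao and Yin~\cite{my26} achieve $\Ot(n^2/\epsilon^2)$ on all graphs at fixed activity.

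\emph{Quantum algorithms.} Quantum annealing algorithms for partition functions were developed in~\cite{wcna09,montanaro15,hw20,ahntw22,ch23}. For a state space $\Omega$ and relaxation time $\tau$, Cornelissen and Hamoudi~\cite{ch23} use $\Ot(\sqrt\tau\log^{3/4}|\Omega|/\epsilon)$ walk steps. On a bounded-degree graph, a chain with $\tau=\Ot(n^2)$ would thus give $\Ot(n^{7/4}/\epsilon)$. Even a full square root of the classical cost would be $\Ot(n^{3/2}/\epsilon)$.

\emph{Zeros.} Lee and Yang~\cite{ly52} proved that $Z\neq0$ whenever all $|z_v|<1$. Inductive proofs which add one interaction at a time are due to Asano~\cite{asano70} and to Lieb and Sokal~\cite{ls81}, and our construction can be viewed as a norm-preserving version of such an induction. Approximating $\log Z$ through power sums of zeros is Barvinok's method~\cite{barvinok16}. Liu, Sinclair and Srivastava~\cite{lss19} used it to approximate $Z$ deterministically on bounded-degree graphs when $|z|\le1-\delta$. The exponent of their runtime grows with $\Delta$ and $1/\delta$. On parts of the circle $|z|=1$, approximation is \#P-hard~\cite{bgpr20}. The Lee--Yang property has also recently been used in algorithms for quantum spin systems~\cite{wbgl26,bglw26}.

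\emph{Trees and scattering.} Unfolding a graph into a tree to compute a ratio of partition functions goes back to Godsil~\cite{godsil81} for matchings and Weitz~\cite{weitz06} for spin systems. Classical algorithms such as~\cite{bgknt07} evaluate these trees at a cost exponential in the depth explored. We use Godsil's tree for matchings. For the Ising model we need a different tree, because Weitz's tree pins spins to both signs and so leaves the Lee--Yang region. Evaluating a tree recursion by reflecting a wave off the tree is the idea behind the NAND-tree algorithm of Farhi, Goldstone and Gutmann~\cite{fgg08}. Our Algorithm~\ref{alg:reflect} is a variant of the procedure of Belovs, Jeffery and Yolcu~\cite{bjy24} for running a transducer. Transducers have been applied to annealing in~\cite{cag26}.

\subsection{Techniques}

\begin{table}[t]
\centering
\begin{tabular}{|l|l|l|l|}
\hline
Problem & Precondition & Time & Result\\
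\hline
Ising & $z_v\in[0,1]$ & $\Ot((n+m)/\epsilon)$ & Thm.~\ref{thm:main}\\
Ising & $z_v\in[0,1]$, $q_e\le1-\Omega(1)$ & $\Ot(m+n/\epsilon)$ & Cor.~\ref{cor:dense}\\
Ising & $z_v\in\C$, $|z_v|\le1-\delta$ & $\Ot((n+m)\Delta/(\delta\epsilon))$ & Thm.~\ref{thm:complex}\\
Counting matchings & adjacency lists & $\Ot((n+\sqrt{nm})/\epsilon)$ & Thm.~\ref{thm:match}\\
Counting matchings & adjacency matrix & $\Ot(n^{3/2}/\epsilon)$ & Thm.~\ref{thm:match}\\
\hline
\end{tabular}
\caption{Time to achieve relative error $\epsilon$, given quantum random access memory. All Ising models are ferromagnetic, and the graph is arbitrary.}
\label{tab:results}
\end{table}

Table~\ref{tab:results} lists our results. To explain the main one, fix a vertex $v$ and write $Z=F^++F^-$ according to the spin at $v$. We regard $F^+$ as the amplitude of an incoming wave, and $F^-$ as that of the reflected wave.

Delete an edge $vu$ with parameter $q$. Let $A,B,C,D$ be the partition functions of the remaining graph with $(\sigma_v,\sigma_u)$ fixed to $++$, $+-$, $-+$, $--$ respectively. Then $F^+=A+qB$ and $F^-=D+qC$. Everything rests on the identity
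\begin{align*}
|A+qB|^2-|D+qC|^2={}&\tfrac{(1+q)^2}{4}\big(|A+B|^2-|C+D|^2\big)+\tfrac{(1-q)^2}{4}\big(|A-B|^2-|C-D|^2\big)\\
&+\tfrac{1-q^2}{4}\big(|A+C|^2-|B+D|^2\big)+\tfrac{1-q^2}{4}\big(|A-C|^2-|B-D|^2\big).
\end{align*}
Each bracket on the right is again of the form $|F^+|^2-|F^-|^2$. It belongs to the smaller graph, rooted at $v$ or $u$, with the sign of at most one fugacity changed. The coefficients are non-negative because the model is ferromagnetic. So the edge behaves like a junction which distributes the incoming power among four smaller problems. Iterating gives an exponentially large tree of junctions, on which a quantum walk can be implemented efficiently.

We then multiply each $z_v$ by $y^{2(d_v+1)}$, where $d_v$ is the degree of $v$, obtaining a polynomial $Z(y)$ with $Z(0)=1$ and $Z(1)=Z$. The exponents are chosen so that this extra field damps the walk by exactly $y$ per step. As a result, the Taylor coefficients of $\log Z(y)$ are return amplitudes of the walk. Estimating them gives $\log Z(y)$ to within $\epsilon$ using $\Ot(M/((1-y)\epsilon))$ steps, where $M=n+2m$.

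That bound diverges as $y\to1$, so zero field needs a second idea. We estimate the reflection coefficient $F^-/F^+$ directly, with bounded variance, using $\Ot(1/(1-y))$ steps. For real fields this coefficient determines the magnetisation at $v$, and $\log Z$ is an integral of magnetisations over $y$. Consider the part of the integral where $1-y\approx2^{-j}$. The walks there have length $\Ot(2^j)$, but the interval has length about $2^{-j}$, so the average magnetisation is only needed to accuracy $2^j\epsilon/M$. The cost of quantum mean estimation is inversely proportional to the accuracy, so the two factors of $2^j$ cancel. Each of the logarithmically many intervals costs $\Ot(M/\epsilon)$.

\subsection{Applications}

\begin{itemize}
\item \textbf{Free energy in sublinear time.} The main theorem also covers large additive errors in $\log Z$. If the graph is already stored in memory, the free energy density $M^{-1}\log Z$ of a ferromagnet with fields of one sign can be estimated to within $\eta$ using $\Ot(1/\eta)$ walk steps, independently of the size of the graph. This is near-optimal for $\eta\ge1/M$ (Section~\ref{sec:lower}).

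\item \textbf{Complex fields.} Relative approximation of the ferromagnetic $Z$ takes quantum polynomial time on all graphs, even when the fugacities are at inverse-polynomial distance inside the Lee--Yang circle.

\item \textbf{Counting matchings.} The bound in~\cite{montanaro15} is $\Ot(n^{3/2}m^{1/2}/\epsilon+n^2m)$, and the method of~\cite{ch23} would give $\Ot(n^{3/4}m^{1/2}/\epsilon)$ with a chain of relaxation time $\Ot(m)$. On graphs without isolated vertices we achieve $\Ot(n^{1/2}m^{1/2}/\epsilon)$. For dense graphs and constant $\epsilon$, this is sublinear in the input size. The algorithm extends to complex activities off the negative real axis.
\end{itemize}

Our algorithms estimate partition functions and do not produce samples. We do not know whether the method extends to colourings, the third application considered in~\cite{montanaro15}.

\section{Algorithms}

We use quantum circuits with random access gates~\cite{ambainis07}. Such a gate swaps a qubit with a memory qubit whose address may be in superposition, and has unit cost. Memory is initially zero, and the input can be queried in superposition.

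By a \emph{walk} we mean a contraction $W$ on a finite-dimensional Hilbert space, together with a starting state $\ket o$. A \emph{step} is one controlled use of a unitary which has $W$ as a block, or of its inverse. A product of contractions implemented in this way is again a block of the resulting circuit. The Hadamard test therefore applies to such a product $V$: for easily prepared states $\ket\alpha$ and $\ket\beta$ and any phase $\theta$, it outputs $\pm1$ with mean $\re(e^{i\theta}\bracket\beta V\alpha)$.

Appendix~\ref{app:impl} shows that, for our walks, each step uses $O(1)$ input queries and polylogarithmic time, and that reflection about the initial state takes polylogarithmic time. It is thus enough to count steps.

We use the following result, with its success probability amplified by taking medians.

\begin{thm}[Montanaro {\cite[Theorem 5]{montanaro15}}]\label{thm:mean}
Let $\mathcal A$ be a quantum algorithm whose real output has variance at most $\sigma^2$. Its mean can be estimated to within $\eta$, with failure probability $\gamma$, using $\Ot((1+\sigma/\eta)\log(1/\gamma))$ calls to $\mathcal A$, to $\mathcal A^{-1}$ and to the reflection about its initial state.
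\end{thm}

Each of our algorithms invokes Theorem~\ref{thm:mean} only polylogarithmically many times. We take $\gamma$ small enough that all invocations succeed with probability at least $3/4$, and do not mention failure probabilities again.

\subsection{Estimating return amplitudes}

\begin{lem}\label{lem:return}
Suppose that a uniformly random index $\omega$ specifies a walk $(W_\omega,\ket{o_\omega})$, a time $T_\omega\le K$ and a complex number $a_\omega$ with $|a_\omega|\le B$, all efficiently computable. Then $\E_\omega[a_\omega\bracket{o_\omega}{W_\omega^{T_\omega}}{o_\omega}]$ can be estimated to within $\eta$ using $\Ot(K(1+B/\eta))$ steps.
\end{lem}

\begin{proof}
Choose $\omega$, run the Hadamard test with $\theta=\arg a_\omega$, and multiply its output by $|a_\omega|$. This takes $K$ controlled steps. The result is bounded by $B$, and its mean is the real part of the desired quantity. Apply Theorem~\ref{thm:mean}, and treat the imaginary part in the same way.
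\end{proof}

\subsection{Estimating reflection coefficients}

Let $\Pi=I-\proj o$. For $|y|<1$, define the \emph{reflection coefficient} of a walk by
\[ R(y)=\sum_{T\ge1}r_Ty^T,\qquad r_T=\bracket o{W(\Pi W)^{T-1}}o . \]
Here $r_T$ is the amplitude of a first return at time $T$, and $|r_T|\le1$.

\begin{lem}\label{lem:R}
Let $|y|<1$. Then $|R(y)|\le1$. If $yW(f\ket o+\ket\psi)=g\ket o+\ket\psi$ for some $\ket\psi\perp\ket o$, then $g=R(y)f$.
\end{lem}

\begin{proof}
Applying $\Pi$ to the equation gives $f\ket o+\ket\psi=f(I-y\Pi W)^{-1}\ket o$. Hence $g=fy\bracket o{W(I-y\Pi W)^{-1}}o=fR(y)$. Conversely, this formula defines a solution $\ket\psi$ with $f=1$ and $g=R(y)$. Taking norms, $|R(y)|^2+\|\psi\|^2\le1+\|\psi\|^2$.
\end{proof}

Estimating the series for $R$ term by term would lose a factor $1/(1-y)$ in normalisation. We avoid this by feeding the wave in gradually.

\algbox{alg:reflect}{Estimating a reflection coefficient (cf.~\cite{bjy24})}{
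\textbf{Input:} a walk $(W,\ket o)$, a real $y\in[0,1)$, an integer $K\ge1$.
\begin{enumerate}
\item Let $\mathcal H'$ be the orthogonal complement of $\ket o$, and work in $\mathcal H'\oplus\operatorname{span}\{\ket1,\dots,\ket{2K}\}$. Let $U_t$ act as $yW$ on $\mathcal H'\oplus\C\ket t$, with $\ket t$ playing the role of $\ket o$, and let it fix the other states $\ket{t'}$.
\item Run the Hadamard test on $V=U_{2K}\cdots U_1$, with
\[ \ket\alpha=\frac1{\sqrt K}\sum_{t=1}^K\ket t,\qquad \ket\beta=\frac1{\sqrt{2K}}\sum_{t=1}^{2K}\ket t . \]
\item Output $\sqrt2$ times the result.
\end{enumerate}}

\begin{lem}\label{lem:reflect}
Algorithm~\ref{alg:reflect} uses $2K$ steps. Its output is $\pm\sqrt2$, with mean within $y^K/(1-y)$ of $\re R(y)$.
\end{lem}

\begin{proof}
The state $\ket t$ is fixed by $U_1,\dots,U_{t-1}$. By induction on $T$, after $U_{t+T-1}$ has been applied its component in $\mathcal H'$ is $(y\Pi W)^T\ket o$, and its amplitude on $\ket{t+T-1}$ is $y^Tr_T$. Later operators do not change that amplitude. Therefore
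\[ \sqrt2\,\bracket\beta V\alpha=\frac1K\sum_{t=1}^K\ \sum_{T=1}^{2K-t+1}y^Tr_T . \]
Each inner sum contains the first $K$ terms of $R(y)$, and so differs from it by at most $y^K/(1-y)$.
\end{proof}

We will need a nonlinear function of $R$, estimated with small bias.

\begin{lem}\label{lem:inverse}
Suppose that $y\in[0,1)$, $R(y)\in[0,1]$ and $0<\eta\le1/4$. Using $O((1-y)^{-1}\log^2(1/(\eta(1-y))))$ steps, one can output a real $Y$ such that
\[ \E[Y^2]\le16,\qquad \Big|\E[Y]-\frac1{1+R(y)}\Big|\le3\eta . \]
\end{lem}

\begin{proof}
Choose $K$ such that $y^K/(1-y)\le\eta$, and let $\widetilde R$ be the mean output of Algorithm~\ref{alg:reflect}. Put $L=\lceil\log_2(1/\eta)\rceil$. For $i=1,\dots,L$, let $X_i=(1-a_i-b_i)/3$, where $a_i$ and $b_i$ are the outputs of fresh runs of Algorithm~\ref{alg:reflect}. Output
\[ Y=\frac23\sum_{k=0}^{L-1}\prod_{i=1}^kX_i . \]
The $X_i$ are independent, with variance at most $4/9$ and mean $\mu=(1-2\widetilde R)/3$. As $\widetilde R\in[-1/4,5/4]$, we have $|\mu|\le1/2$ and $\E[X_i^2]\le25/36$. The triangle inequality gives $\E[Y^2]^{1/2}\le\frac23\sum_k(5/6)^k\le4$. Also $\E[Y]=(1-\mu^L)/(1+\widetilde R)$, which is within $\frac43(\eta+2^{-L})\le3\eta$ of $1/(1+R(y))$.
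\end{proof}

\section{The ferromagnetic Ising model}

Throughout this section $q_e\in[0,1]$, and the $z_v$ are complex with $|z_v|\le1$ unless stated otherwise. Put $M=\sum_v(d_v+1)=n+2m$.

The input consists of the degrees, the fugacities and the adjacency lists. Each list entry gives the neighbour, the parameter $q_e$, and the position of the same edge in the neighbour's list. We also assume a table of length $M$ in which each $v$ occurs $d_v+1$ times. These data can be built from an edge list in time $\Ot(M)$. A \emph{random vertex} means a uniformly random entry of the table.

Let $Z(y)$ be the sum (\ref{eq:Z}) with each $z_v$ replaced by $z_vy^{2(d_v+1)}$. Let $F_v^\pm(y)$ be the part of this sum with $\sigma_v=\pm$. Then $Z(0)=1$, $Z(1)=Z$ and
\begin{equation}\label{eq:deriv}
yZ'(y)=2\sum_v(d_v+1)F_v^-(y)=2M\,\E_v[F_v^-(y)],
\end{equation}
where the expectation is over a random vertex.

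\subsection{Deleting an edge}

For $q\in[0,1]$, put $r=\sqrt{1-q^2}$ and
\[ \omega_{00}=\frac{1+q}2,\qquad\omega_{01}=\frac{1-q}2,\qquad\omega_{10}=\omega_{11}=\frac r2 . \]
Define the following matrix, whose rows and columns are indexed by $*,00,01,10,11$:
\[ S_q=\frac12\begin{pmatrix}
0&1+q&q-1&r&-r\\
1+q&0&0&r&r\\
1-q&0&0&-r&-r\\
r&r&r&-2q&0\\
r&-r&-r&0&-2q
\end{pmatrix}. \]

\begin{lem}\label{lem:edge}
$S_q$ is a contraction, and for all $A,B,C,D\in\C$,
\[ S_q\begin{pmatrix}A+qB\\ \omega_{00}(C+D)\\ \omega_{01}(C-D)\\ \omega_{10}(B+D)\\ \omega_{11}(B-D)\end{pmatrix}
=\begin{pmatrix}D+qC\\ \omega_{00}(A+B)\\ \omega_{01}(A-B)\\ \omega_{10}(A+C)\\ \omega_{11}(A-C)\end{pmatrix}. \]
\end{lem}

\begin{proof}
Taking inner products of columns, using $q^2+r^2=1$, gives $S_q^TS_q=I-aa^T$ for the unit vector $a=\frac12(0,\,1-q,\,-1-q,\,-r,\,r)^T$. So $S_q$ is a contraction.

Write the vector on the left as $(f,g_{00},g_{01},g_{10},g_{11})^T$. Then
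\[ g_{00}+g_{01}=C+qD,\qquad g_{10}+g_{11}=rB,\qquad g_{10}-g_{11}=rD . \]
The five entries of its image are therefore
\begin{align*}
\tfrac14\big((1+q)^2(C+D)-(1-q)^2(C-D)\big)+\tfrac12r^2D&=D+qC,\\
\tfrac12\big((1\pm q)(A+qB)\pm r^2B\big)&=\tfrac{1\pm q}2(A\pm B),\\
\tfrac r2\big((A+qB)\pm(C+qD)-q(B\pm D)\big)&=\tfrac r2(A\pm C).\qedhere
\end{align*}
\end{proof}

\subsection{A quantum walk for the Lee--Yang zeros}\label{sec:walk}

A \emph{position} is a triple $(k,S,v)$, where $k=(k_u)_{u\in V}$ is a vector of integers with $0\le k_u\le d_u$, $S\subseteq V$, and $v\in V$. An edge is \emph{deleted} if, for one of its endpoints $u$, it is among the first $k_u$ edges in the list of $u$. The set $S$ records changes of sign. Define
\[ w_{k,S}(\sigma)=\prod_{\substack{uu'\text{ not deleted}\\ \sigma_u\ne\sigma_{u'}}}q_{uu'}\ \prod_{u:\,\sigma_u=-}(-1)^{[u\in S]}z_u\,y^{2(d_u+1-k_u)},\qquad
F^\pm(k,S,v)=\sum_{\sigma:\,\sigma_v=\pm}w_{k,S}(\sigma). \]

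For each vertex $v_0$ we build a rooted tree whose nodes are labelled by positions. Different nodes may have the same label. The root has position $(0,\emptyset,v_0)$.

A node $x$ with position $(k,S,v)$ is a leaf if $k_v=d_v$. Otherwise, let $e=vu$ be edge number $k_v+1$ in the list of $v$, and let $k'$ be $k$ with $k_v$ increased by one. Put $q(x)=1$ if $e$ is already deleted in $k$, and $q(x)=q_e$ if not. The node has four children $xc$, with positions
\[ c=00:\ (k',S,v),\qquad 01:\ (k',S\triangle\{u\},v),\qquad 10:\ (k',S,u),\qquad 11:\ (k',S\triangle\{v\},u). \]
The tree has depth at most $2m$, since $\sum_uk_u$ increases by one at each level.

The walk $W_{v_0}$ acts on the space with the following orthonormal basis: a state $\ket o$, a state $\ket{x,*}$ for each node $x$, and states $\ket{x,c}$ for each internal node $x$ and $c\in\{00,01,10,11\}$. It consists of a coin followed by a shift.
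\begin{itemize}
\item The \emph{coin} fixes $\ket o$ and applies $S_{q(x)}$ to the five states at each internal node $x$. At a leaf $x$ with position $(k,S,v)$, it multiplies $\ket{x,*}$ by $(-1)^{[v\in S]}z_v$.
\item The \emph{shift} swaps $\ket o$ with $\ket{\text{root},*}$, and swaps each $\ket{x,c}$ with $\ket{xc,*}$.
\end{itemize}
By Lemma~\ref{lem:edge}, $W_{v_0}$ is a contraction. It does not depend on $y$.

\begin{thm}\label{thm:wave}
For every vertex $v$ and every $y\in\C$, there is a vector $\ket\psi\perp\ket o$ such that
\[ yW_v\big(F_v^+(y)\ket o+\ket\psi\big)=F_v^-(y)\ket o+\ket\psi . \]
\end{thm}

\begin{proof}
For a node $x$ at depth $\ell$, let $F_x^\pm$ be the values of $F^\pm$ at its position. Put $\Omega_{\rm root}=1$ and $\Omega_{xc}=\Omega_x\omega_c$, where $\omega_c$ is evaluated at $q(x)$. Define
\[ f_x=\Omega_xy^{\ell+1}F_x^+,\qquad g_x=\Omega_xy^\ell F_x^-,\qquad
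\ket\psi=\sum_xf_x\ket{x,*}+\sum_{x\text{ internal}}\sum_cg_{xc}\ket{x,c}. \]

Consider an internal node $x$, and use the notation from the definition of its children, with $q=q(x)$. We have
\[ w_{k,S}(\sigma)=q^{[\sigma_v\ne\sigma_u]}\,y^{2[\sigma_v=-]}\,w_{k',S}(\sigma). \]
Let $A,B,C,D$ be the sums of $w_{k',S}$ over $(\sigma_v,\sigma_u)=++,\,+-,\,-+,\,--$ respectively. Then $F_x^+=A+qB$ and $F_x^-=y^2(D+qC)$. The pairs $(F_{xc}^+,F_{xc}^-)$ for $c=00,01,10,11$ are
\[ (A+B,\,C+D),\qquad(A-B,\,C-D),\qquad(A+C,\,B+D),\qquad(A-C,\,B-D). \]
Multiplying the identity in Lemma~\ref{lem:edge} by $\Omega_xy^{\ell+2}$ gives
\[ y\,S_q\,\big(f_x,(g_{xc})_c\big)^T=\big(g_x,(f_{xc})_c\big)^T . \]

At a leaf $x$ with position $(k,S,v)$, all edges at $v$ are deleted. So $F_x^-=(-1)^{[v\in S]}z_vy^2F_x^+$, that is, $g_x=y(-1)^{[v\in S]}z_vf_x$.

It follows that $y$ times the coin maps $F_{\rm root}^+\ket o+\ket\psi$ to
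\[ yF_{\rm root}^+\ket o+\sum_xg_x\ket{x,*}+\sum_{x\text{ internal}}\sum_cf_{xc}\ket{x,c}. \]
Since $f_{\rm root}=yF_{\rm root}^+$ and $g_{\rm root}=F_{\rm root}^-$, the shift maps this to $F_{\rm root}^-\ket o+\ket\psi$.
\end{proof}

Placing a mirror at $\ket o$ turns this into a formula for $Z(y)$.

\begin{cor}\label{cor:trace}
Let $\widetilde W_v=(I-2\proj o)W_v$, and let $c_T=\E_v\bracket o{\widetilde W_v^T}o$. For $|y|<1$,
\[ Z(y)=\exp\Big(-2M\sum_{T\ge1}\frac{c_T}T\,y^T\Big). \]
\end{cor}

\begin{proof}
By Theorem~\ref{thm:wave}, $(I-y\widetilde W_v)(F_v^+\ket o+\ket\psi)=(F_v^++F_v^-)\ket o=Z(y)\ket o$. Inverting gives $F_v^+=Z(y)\sum_{T\ge0}y^T\bracket o{\widetilde W_v^T}o$, and hence
\[ F_v^-=-Z(y)\sum_{T\ge1}y^T\bracket o{\widetilde W_v^T}o . \]
By (\ref{eq:deriv}), $Z'(y)=-2MZ(y)\sum_{T\ge1}c_Ty^{T-1}$. Solve this equation with $Z(0)=1$.
\end{proof}

Thus $2Mc_T$ is the $T$th power sum of the reciprocal zeros of $Z(y)$. The corollary also shows that $Z(y)\ne0$ for $|y|<1$, which recovers the Lee--Yang theorem. Below, $\log Z(y)$ denotes the exponent in this formula.

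\subsection{Complex fields}

\begin{prop}\label{prop:damped}
For $0<y<1$ and $0<\epsilon\le M$, one can estimate $\log Z(y)$ to within $\epsilon$ using $\Ot(M/((1-y)\epsilon))$ steps.
\end{prop}

\begin{proof}
As $|c_T|\le1$, there is a power of two $2^J=\Ot(1/(1-y))$ such that the terms with $T\ge2^J$ contribute at most $\epsilon/2$ to $\log Z(y)$. For $0\le j<J$,
\[ \sum_{2^j\le T<2^{j+1}}\frac{c_T}Ty^T=\E_{v,T}\Big[\frac{2^jy^T}T\bracket o{\widetilde W_v^T}o\Big], \]
where $T$ on the right is uniform in the same range. The coefficient is at most $1$. Use Lemma~\ref{lem:return} to estimate each of these $J$ means to within $\epsilon/(4MJ)$.
\end{proof}

\begin{thm}\label{thm:complex}
Suppose that $\Delta\ge1$, all $q_e\in[0,1]$, and all $z_v$ are complex numbers with $|z_v|\le1-\delta$, where $0<\delta<1$. For $0<\epsilon\le1$, there is a quantum algorithm which uses $\Ot(M\Delta/(\delta\epsilon))$ steps and outputs $\widetilde Z$ such that $|\widetilde Z-Z|\le\epsilon|Z|$ with probability at least $3/4$.
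\end{thm}

\begin{proof}
Put $y=(1-\delta)^{1/(2\Delta+2)}$, so that $1-y\ge\delta/(2\Delta+2)$. The fugacities $z_vy^{-2(d_v+1)}$ have modulus at most $1$, and the polynomial they define takes the value $Z$ at $y$. Apply Proposition~\ref{prop:damped} to this instance with accuracy $\epsilon/2$, and exponentiate.
\end{proof}

\subsection{Real fields and zero field}

Now suppose that all $z_v\in[0,1]$, and let $R_v$ be the reflection coefficient of $W_v$. For $y\in[0,1)$, we have $F_v^+(y)\ge1$ and $F_v^-(y)\ge0$. So Theorem~\ref{thm:wave} and Lemma~\ref{lem:R} give
\[ R_v(y)=F_v^-(y)/F_v^+(y)\in[0,1]. \]
By (\ref{eq:deriv}),
\begin{equation}\label{eq:integral}
\log Z=\log Z(1/2)+2M\int_{1/2}^1\varphi(y)\,dy,\qquad
\varphi(y)=\frac1y\,\E_v\Big[1-\frac1{1+R_v(y)}\Big].
\end{equation}

\algbox{alg:main}{Approximating the Ising partition function}{
\textbf{Input:} a ferromagnetic Ising model with all $z_v\in[0,1]$, and an accuracy $0<\epsilon\le M$.
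\begin{enumerate}
\item Set $J=\lceil\log_2(4M/\epsilon)\rceil$, $\eta=\epsilon/(36M)$ and $N=\lceil1/\eta\rceil$.
\item Use Proposition~\ref{prop:damped} to estimate $\log Z(1/2)$ to within $\epsilon/4$. Call the real part of the result $a_0$.
\item For $j=1,\dots,J$:
\begin{enumerate}
\item Divide $I_j=[1-2^{-j},\,1-2^{-j-1}]$ into $N$ equal cells.
\item Let $\mathcal A_j$ be the following algorithm. Choose a random vertex $v$, and let $y$ be the midpoint of a uniformly random cell. Obtain $Y$ by applying Lemma~\ref{lem:inverse} to $W_v$, with parameters $y$ and $\eta$. Output $(1-Y)/y$.
\item Use Theorem~\ref{thm:mean} to estimate the mean of $\mathcal A_j$ to within $\epsilon_j=2^j\epsilon/(4JM)$. Call the result $a_j$.
\end{enumerate}
\item Output $a_0+M\sum_{j=1}^J2^{-j}a_j$.
\end{enumerate}}

\begin{thm}\label{thm:main}
For any graph, any $q_e,z_v\in[0,1]$ and any $0<\epsilon\le M$, Algorithm~\ref{alg:main} uses
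\[ (M/\epsilon)\operatorname{polylog}(2M/\epsilon) \]
steps, and estimates $\log Z$ to within $\epsilon$ with probability at least $3/4$. In particular, for $\epsilon\le1$, $Z$ can be approximated to relative error $\epsilon$ in time $\Ot((n+m)/\epsilon)$.
\end{thm}

\begin{proof}
We start with the cost. Step 2 uses $\Ot(M/\epsilon)$ steps. On $I_j$ we have $1-y\ge2^{-j-1}$, so one run of $\mathcal A_j$ uses $\Ot(2^j)$ steps. Since $y\ge1/2$ and $\E[Y^2]\le16$, its output has second moment at most $100$. Moreover $\epsilon_j\le2/J\le1$. Estimating $a_j$ therefore uses
\[ \Ot(2^j/\epsilon_j)=\Ot(M/\epsilon) \]
steps, and there are $J$ values of $j$. All the hidden factors are polynomial in $\log(2M/\epsilon)$.

For the accuracy, let $\overline\varphi_j$ be the average of $\varphi$ over $I_j$. We have $0\le\varphi\le1$ on $[1/2,1)$. The part of (\ref{eq:integral}) to the right of $I_J$ thus contributes at most $M2^{-J}\le\epsilon/4$, and
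\[ \Big|\log Z-\log Z(1/2)-M\sum_{j=1}^J2^{-j}\overline\varphi_j\Big|\le\epsilon/4 . \]

The function $R_v$ is analytic and bounded by $1$ on the unit disc, so Cauchy's estimate gives $|R_v'(y)|\le1/(1-y)$. On $[1/2,1)$, it follows that
\[ |\varphi'(y)|\le\frac2{1-y}+2\le\frac3{1-y}. \]
On $I_j$, the quantity $1-y$ is at least the length of $I_j$. So $\varphi$ varies by at most $3/N\le3\eta$ within each cell. By Lemma~\ref{lem:inverse}, the mean of $(1-Y)/y$ for fixed $y$ is within $6\eta$ of $\varphi(y)$. Hence the mean of $\mathcal A_j$ is within $9\eta$ of $\overline\varphi_j$.

These biases change the output by at most $9\eta M=\epsilon/4$. The errors in step 3(c) change it by at most $M\sum_j2^{-j}\epsilon_j=\epsilon/4$, and the error in step 2 changes it by at most $\epsilon/4$. The four contributions sum to $\epsilon$. For relative error $\epsilon$, run the algorithm with accuracy $\epsilon/2$ and exponentiate.
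\end{proof}

\subsection{Dense graphs at fixed temperature}

At a fixed temperature, highly connected parts of the graph are almost certainly aligned, and can be contracted. Sparsification was used for the Ising model in~\cite{fgz26}. We give the short argument needed for counting.

A \emph{$\nu$-strong component} is a maximal vertex set which induces a $\nu$-edge-connected subgraph. We use two known facts.
\begin{enumerate}
\item In classical time $\Ot(n+\nu m)$, one can find a set of $\Ot(\nu n)$ edges containing every edge that does not lie inside a $\nu$-strong component~\cite{bk15}.
\item For each integer $a\ge1$, a $\nu$-edge-connected graph on at most $n$ vertices has at most $n^{2a}$ cuts of size at most $a\nu$~\cite{ks96}.
\end{enumerate}

\begin{cor}\label{cor:dense}
Fix $c>0$. If all $q_e\in[0,1-c]$ and all $z_v\in[0,1]$, then $Z$ can be approximated to relative error $\epsilon\le1$, with probability at least $3/4$, in time $\Ot(m+n/\epsilon)$.
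\end{cor}

\begin{proof}
Set $\nu=\lceil(2/c)\ln(8n^5/\epsilon)\rceil$, and find the edge set in fact 1. Contract all other edges. In doing so, multiply the fugacities of merged vertices, multiply the parameters of parallel edges, and drop loops. The new instance has $\Ot(n)$ edges. If $Z^*$ is its partition function, then $Z^*/Z$ is the Gibbs probability that the endpoints of every contracted edge agree. This is at least the probability that the spins are constant on every $\nu$-strong component.

In the Edwards--Sokal coupling~\cite{es88}, spins agree across open edges, and a set $O$ of open edges has probability proportional to
\[ \prod_{e\in O}(1-q_e)\prod_{e\notin O}q_e\prod_{\text{components }K\text{ of }(V,O)}\Big(1+\prod_{v\in K}z_v\Big). \]
For $s,t\in[0,1]$ we have $1+st\ge(1+s)(1+t)/2$. So each edge is open with probability at least $c/2$, conditional on all the others. A given cut of size at least $a\nu$ is therefore entirely closed with probability at most $e^{-ca\nu/2}$.

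By fact 2, each strong component has at most $n^{2a+2}\le n^{4a}$ cuts with size in $[a\nu,(a+1)\nu)$. The probability that some strong component is not connected by open edges is thus at most
\[ n\sum_{a\ge1}\big(n^4e^{-c\nu/2}\big)^a\le\epsilon/4 . \]
Hence $(1-\epsilon/4)Z\le Z^*\le Z$. Approximate $Z^*$ to relative error $\epsilon/2$ using Theorem~\ref{thm:main}.
\end{proof}

\section{Counting matchings}

Let $Z_G(\lambda)$ be the sum of $\lambda^{|N|}$ over all matchings $N$ of $G$, so that $Z_G(1)$ is the number of matchings. We allow $\lambda=|\lambda|e^{i\vartheta}\neq0$ with $|\vartheta|<\pi$, and put $\kappa=\cos(\vartheta/2)$. For positive $\lambda$ we have $\kappa=1$.

\begin{thm}\label{thm:match}
For $0<\epsilon\le1$, there is a quantum algorithm which approximates $Z_G(\lambda)$ to relative error $\epsilon$ with probability at least $3/4$. Given queries to the degrees and adjacency lists, its time and query complexity are
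\[ \Ot\Big(\frac1{\kappa^3\epsilon}\sum_v\sqrt{1+|\lambda|d_v}\Big)=\Ot\Big(\frac{n+\sqrt{|\lambda|nm}}{\kappa^3\epsilon}\Big). \]
Given queries to the adjacency matrix, they are $\Ot\big(n\sqrt{1+|\lambda|n}/(\kappa^3\epsilon)\big)$.
\end{thm}

Fix an order on the vertices, and let $H_v$ be the subgraph induced by the vertices up to and including $v$. For $t\in[0,1]$, let $Z_v(t)$ be the matching partition function of $H_v$ in which the edges at $v$ have weight $t\lambda$ and all other edges have weight $\lambda$.

Godsil's tree has a node for each self-avoiding path in $H_v$ starting at $v$, and joins each path to its one-edge extensions. Let $\mathsf A_t$ be its adjacency matrix, with the entries for edges at the root changed to $\sqrt t$. The next lemma is essentially due to Godsil~\cite{godsil81}; the absence of zeros is the Heilmann--Lieb theorem~\cite{hl72}.

\begin{lem}\label{lem:godsil}
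$Z_v(t)\ne0$, and $p_v(t):=Z_v(0)/Z_v(t)=\bracket v{(I+\lambda\mathsf A_t^2)^{-1}}v$.
\end{lem}

\begin{proof}
For a path $P$ with $\ell\ge1$ edges, put $\phi(P)=\sqrt t\,(-i\sqrt\lambda)^\ell Z_{H_v-P}(\lambda)$, where $H_v-P$ is obtained by removing the vertices of $P$. At the root, put $\phi(v)=Z_v(0)$. Apply the recursion
\[ Z_H(\lambda)=Z_{H-u}(\lambda)+\lambda\sum_{u'\sim u}Z_{H-u-u'}(\lambda) \]
at the last vertex of each path, with $t\lambda$ as the coefficient at the root. This gives $(I+i\sqrt\lambda\,\mathsf A_t)\phi=Z_v(t)\ket v$. The matrix on the left is invertible, because $i\sqrt\lambda$ is not real. So
\[ Z_v(0)=Z_v(t)\,\bracket v{(I-i\sqrt\lambda\,\mathsf A_t)(I+\lambda\mathsf A_t^2)^{-1}}v . \]
The part which is odd in $\mathsf A_t$ vanishes, since a tree is bipartite. Finally, $Z_v(0)$ equals $1$ for the first vertex, and equals $Z_{v'}(1)$ if $v'$ immediately precedes $v$. By induction it is nonzero, and hence so is $Z_v(t)$.
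\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:match}]
\emph{Reduction to an average.} The function $Z_v(t)$ is affine in $t$, so $tZ_v'(t)/Z_v(t)=1-p_v(t)$. Telescoping,
\[ Z_G(\lambda)=\exp\Big(\sum_v\int_0^\infty\big(1-p_v(e^{-u})\big)\,du\Big). \]
For real $x$ we have $|1+\lambda x^2|\ge\re\big(e^{-i\vartheta/2}(1+\lambda x^2)\big)\ge\kappa$. Lemma~\ref{lem:godsil} then gives
\[ |p_v(t)|\le\frac1\kappa,\qquad|1-p_v(t)|\le\frac{|\lambda|\bracket v{\mathsf A_t^2}v}\kappa\le\frac{|\lambda|nt}\kappa,\qquad|tp_v'(t)|=|p_v(t)(1-p_v(t))|\le\frac2{\kappa^2}. \]
We may therefore stop the integrals at $U=\ln(8(1+|\lambda|)n^2/(\kappa\epsilon))$, and replace them by Riemann sums with $O(nU^2/(\kappa^2\epsilon))$ points. Each of these changes alters the exponent by at most $\epsilon/8$.

In the list model, order the vertices by degree, breaking ties by label. Isolated vertices contribute nothing and are discarded. Divide the others into classes according to the least power of two $D\ge d_v$. This takes time $\Ot(n)$. If $v$ is in class $D$, then every vertex of $H_v$ has a list of length at most $D$. In the matrix model, use any order and a single class with $D=n$. The $i$th list entry of a vertex is then vertex $i$, if the two are adjacent.

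\emph{The walk.} Fix $v$ in class $D$. We use basis states $\ket{P,i,b}$, where $P$ is a node of the tree, $i\in\{*,1,\dots,D\}$, and $b$ is a bit. Define an isometry $Q$ by
\[ Q\ket P=\sqrt{1-\frac{t_P}2}\,\ket{P,*,0}+\sqrt{\frac{t_P}{2D}}\,\sum_{i=1}^D\ket{P,i,0}, \]
where $t_P=t$ at the root and $t_P=1$ elsewhere.

Let $\Sigma$ swap $\ket{P,i,b}$ with $\ket{Pu,*,b}$ whenever the $i$th list entry $u$ of the last vertex of $P$ exists, lies in $H_v$, and is not on $P$. On all other basis states, let $\Sigma$ flip $b$. Then $\Sigma$ is a unitary involution, and $Q^\dagger\Sigma Q=\mathsf A_t/(2\sqrt D)$.

Put $W=(2QQ^\dagger-I)\Sigma$ and $\ket o=Q\ket v$. Let $\xi$ be a unit eigenvector of $\mathsf A_t$ with eigenvalue $2\sqrt D\cos\theta$. As in Szegedy's analysis~\cite{szegedy04}, $W$ acts on the span of $Q\xi$ and $\Sigma Q\xi$ as a product of two reflections, so $Q^\dagger W^TQ\xi=\cos(T\theta)\xi$.

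Now set $w=4\lambda D$, $s=\sqrt{1+w}$ with $\re s>0$, and $\rho=(s-1)/(s+1)$. Then $|\rho|<1$ and
\[ \frac1{1+w\cos^2\theta}=\frac1s\cdot\frac{1-\rho^2}{1+2\rho\cos2\theta+\rho^2}=\frac1s\Big(1+2\sum_{k\ge1}(-\rho)^k\cos2k\theta\Big). \]
Consequently
\begin{equation}\label{eq:series}
p_v(t)=\frac1s\Big(1+2\sum_{k\ge1}(-\rho)^k\bracket o{W^{2k}}o\Big).
\end{equation}

\emph{The cost.} Write $\Lambda=\sqrt{1+|w|}$. Since $|1+w|\ge\re(e^{-i\vartheta}(1+w))=\cos\vartheta+|w|$, we have
\[ (\re s)^2=\tfrac12\big(|1+w|+1+\re w\big)\ge\kappa^2\Lambda^2 . \]
Also $|s+1|\le2\Lambda$, so
\[ 1-|\rho|\ge\frac{1-|\rho|^2}2=\frac{2\re s}{|s+1|^2}\ge\frac\kappa{2\Lambda}. \]
Truncating (\ref{eq:series}) after $K=\Ot(\Lambda/\kappa)$ terms therefore changes each $p_v(t)$ by at most $\epsilon/(8nU)$, and changes the exponent by at most $\epsilon/8$.

The truncated series is an average over a uniformly random $k\in\{0,\dots,K-1\}$, with coefficients bounded by $2K/|s|=\Ot(\kappa^{-2})$. Suppose that there are $J=O(\log n)$ classes, and that class $D$ has $n_D$ vertices. Apply Lemma~\ref{lem:return}, taking $\omega$ to consist of a vertex in the class, a point of the Riemann sum, and $k$. We require accuracy $\epsilon/(8Jn_DU)$, which costs $\Ot(n_D\Lambda/(\kappa^3\epsilon))$ steps.

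The total error in the exponent is at most $\epsilon/2$, giving relative error at most $\epsilon$. Summing the costs over the classes gives the stated bounds. The second form of the bound for lists follows from Cauchy--Schwarz.
\end{proof}

\section{Lower bounds}\label{sec:lower}

Standard query lower bounds show that Theorem~\ref{thm:main} is near-optimal for $\epsilon=\Omega(1)$, and that the matrix bound in Theorem~\ref{thm:match} is near-optimal for constant $\epsilon$ and $\lambda=1$. They do not settle the dependence of the runtime on $\epsilon$ as $\epsilon\to0$.

\begin{prop}
\begin{enumerate}
\item For $1\le\epsilon\le m/40$, estimating $\log Z$ to within $\epsilon$ requires $\Omega(m/\epsilon)$ quantum queries to the edge parameters, even for a path at zero field.
\item Approximating the number of matchings to relative error $1/4$ requires $\Omega(n^{3/2})$ quantum queries to the adjacency matrix.
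\end{enumerate}
\end{prop}

\begin{proof}
On a path at zero field, $Z=2\prod_e(1+q_e)$. Take $q_e\in\{1/2,1\}$. An estimate of $\log Z$ to within $\epsilon$ gives the number of edges with $q_e=1$ to within $\epsilon/\ln(4/3)\le4\epsilon$. Counting the ones in an $m$-bit string to within $a$, for $1\le a\le m/10$, requires $\Omega(m/a)$ queries~\cite{nw99}.

For the second claim, let $n=4k$, and consider bipartite graphs with $2k$ vertices on each side. Let $X$ consist of those whose edge set is a matching of size $k$, and let $Y$ consist of those whose edge set is a matching of size $k+1$. These graphs have $2^k$ and $2^{k+1}$ matchings respectively, so the algorithm must distinguish $X$ from $Y$.

Relate $x\in X$ to $y\in Y$ if $x\subset y$. Each $x$ is related to $k^2$ graphs, and each $y$ to $k+1$ graphs. For any graph and any pair of vertices, at most one related graph differs from it on that pair. Ambainis's adversary theorem~\cite{ambainis02} gives the lower bound $\Omega(\sqrt{k^2(k+1)})$.
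\end{proof}

\appendix

\section{Implementing the walks}\label{app:impl}

\paragraph{Storing a node.} The root vertex is held in a separate register, which the walk does not change. A node of the Ising tree is stored as its depth $\ell$, a stack, and the arrays $k$ and $S$. For each non-root node on the path from the root, the stack holds its child label and the vertex in its position. A small port register holds $*$, a child label, or a symbol for $\ket o$. The record is a function of the node, and the record of the root is all zero.

Moving to a child pushes one stack entry, increments $\ell$ and one entry of $k$, and changes at most one bit of $S$. The top two stack entries, together with the root vertex, determine how to undo the move. Both directions can therefore be carried out reversibly with $O(1)$ memory accesses and input queries.

To implement the shift, compute a bit saying whether the port is $*$, and move to the parent if it is. Then flip the bit, move to the indicated child if the bit is now set, and uncompute the bit. The two states $\ket o$ and $\ket{\text{root},*}$ are swapped separately, and unused port values are left alone.

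The coin needs either $q(x)$, or the fugacity and sign at a leaf. To decide whether $vu$ is already deleted, compare $k_u$ with the position of that edge in the list of $u$. This also takes $O(1)$ accesses.

For matchings, the stack holds the vertices of the path and the list indices used to reach them. A bit array marks the non-root vertices on the path. The operator $\Sigma$ is implemented in the same way as the shift.

\paragraph{Contractions.} The Ising coin, multiplied by $y$ where necessary, is a contraction on the constant-size port register. We apply a unitary dilation of it using one flag qubit. After each step, we increment a counter if the flag is set, as in~\cite{lw18}. The counter is large enough not to overflow. The block in which the flag and counter start and end at zero is then the required product of contractions.

In Algorithm~\ref{alg:reflect}, we represent $\ket t$ by the walk state $\ket o$ together with the value $t$ in a buffer register. States of $\mathcal H'$ have buffer value $0$. To apply $U_t$, swap the buffer values $0$ and $t$ conditional on $\ket o$, apply $yW$ conditional on buffer value $0$, and swap back.

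\paragraph{Reflections.} Mean estimation requires reflection about the initial state, and we cannot afford to inspect the whole memory for this. All walk steps and their inverses preserve the span of valid records. Within this span, depth zero implies that the stack and arrays are zero. It therefore suffices to reflect using the depth registers and the other polylogarithmically many control qubits. This reflection also preserves the span, as it acts nontrivially only when every depth is zero.

Each algorithm uses polylogarithmically many walkers in total, so each walker can be given fresh memory. The Ising algorithm with real fields thus uses $\Ot(M)$ qubits.

\paragraph{Precision and gate count.} The entries of the coins and their dilations are H\"older continuous functions of the parameters. If the algorithm uses $T$ operations, it suffices to implement each one to within a small constant multiple of $1/T$, with a correspondingly smaller failure probability in Theorem~\ref{thm:mean}. This needs only $O(\log T)$ bits of each parameter and polylogarithmically many gates. Operations on the stack and arrays are exact, so records remain valid.

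Finally, a random access to a memory of size $\Ot(M)$ can be replaced by $\Ot(M)$ elementary gates. Algorithm~\ref{alg:main} therefore has an ordinary quantum circuit of size $\Ot(M^2/\epsilon)$.

\end{document}
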